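# Removal of exceptional families by a change of variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

A complementarity problem with a bounded solution set and no exceptional family has degree one. We prove a converse on closed convex cones with nonempty interior. Suppose that, at interior points far from the origin, $f$ is smooth and the skew part of its Jacobian has rank at least four on $f(x)^\perp$; this is generic for $n\ge 8$. If the solution set is bounded and the degree is one, then a uniformly small change of variables removes all exceptional families. For positively homogeneous maps on pointed cones, we show that exceptional regularity and Karamardian's $d$-regularity are conjugate under a radial change of variables, which answers a question of Zhao. We also decide when a homogeneous change of variables makes a map $G$ regular, provided that $n\ge3$, $G$ is locally Lipschitz away from the origin, and $G$ is nonintegrable somewhere in each component of $\{x\cdot G(x)<0\}$. The criterion is that $G$ is $R_0$ and each component has index zero. It covers all nonsymmetric matrices of rank at least three.

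*Keywords:* Complementarity problem; Exceptional family; Exceptional regularity; $d$-regularity; Topological degree

## 1. Introduction

Let $C$ be a closed convex cone in $R^n$ with dual cone $C^*$, and let $f:C\to R^n$ be continuous. The complementarity problem CP($f$) asks for a vector $x$ such that
$$x\in C,\qquad f(x)\in C^*,\qquad x\cdot f(x)=0 .$$
Many existence theorems for this problem are proved by excluding an exceptional family, that is, an unbounded sequence of solutions of the regularized problems CP($f+tI$), $t>0$ [10,17,22]. For a positively homogeneous map $G$ this leads to exceptional regularity, a notion due to Zhao and Isac (see [22]). Karamardian's older $d$-regularity [11] uses $G+td$ in place of $G+tI$. Both conditions contain the strict copositivity used by Moré [13].

Zhao [22] asked how the two regularity conditions are related. Wang, Huang and Bai [20] showed that an exceptionally regular tensor need not be regular in Karamardian's sense, and that the two classes agree on semi-positive tensors. Behind Zhao's question lies a broader one: how much can be proved by excluding exceptional families? For pseudomonotone and related maps, their absence is known to be necessary for solvability [1,23]. For general maps, the method is a special case of degree theory [5], and in fixed coordinates it is a much narrower one.

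The purpose of this paper is to show that, for nonintegrable maps, this gap is largely a matter of coordinates. Theorem 2.1 states that, under a rank condition on the skew part of the Jacobian, a problem with a bounded solution set has degree one if and only if it has no exceptional family after a change of variables. Some nonintegrability is needed, since the statement fails for gradients. Theorem 3.1 gives the conjugacy between the two regularity conditions. Theorem 3.2 characterizes the maps that become regular under a homogeneous change of variables, assuming nonintegrability at just one point of each component of the negative set. As an application, we stabilize nondegenerate solutions of index $+1$ with nonsymmetric Jacobian by a descent dynamics. These results determine the reach of the method; they do not give solvable problems beyond those covered by degree theory.

The proofs adapt several ideas from geometry. Lemma 2.3 is a version of Nash's twist [14] (see also [7]), Lemma 3.2 is Sullivan's duality argument [19], and Lemma 3.3 is modelled on Wilson's plugs [21]. A similar contrast between closed and nonclosed forms occurs in the displacement theorems of Polterovich [16] and Laudenbach and Sikorav [12], and in Giroux's elimination of tangencies in contact manifolds [3].

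## 2. Exceptional families and degree

Throughout, $n\ge2$, $C$ has nonempty interior, $c\in\operatorname{int}C$ is fixed, and smooth means $C^\infty$. The set $S=\{u\in C:\|u\|=1\}$ is either the whole sphere or a topological closed ball.

**Definition 2.1.** A *gauge* is a smooth function $\nu:R^n\setminus\{0\}\to(0,\infty)$ that is positively homogeneous of degree one. A *$\nu$-exceptional family* for $f$ is a sequence $x^r$ with $\|x^r\|\to\infty$ such that $x^r$ solves CP($f+t_r\nabla\nu$) for some $t_r>0$.

For $\nu=\|\cdot\|$ this is the notion of [10] and [22, Definition 2.2]. If $d\in\operatorname{int}C^*$, then $d\cdot x$ agrees with a gauge near $C\setminus\{0\}$, and we obtain the families associated with $f+td$.

**Definition 2.2.** A *change of variables* is a smooth diffeomorphism $\Phi$ of $R^n$ with $\Phi(C)=C$. We put
$$\Phi^*f(x)=D\Phi(x)^{\mathrm T}f(\Phi(x)).$$

This is the pull-back of the 1-form $\omega=\sum f_i\,dx_i$, which we identify with $f$. Since $D\Phi$ preserves tangent cones, $x$ solves CP($\Phi^*f$) if and only if $\Phi(x)$ solves CP($f$).

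Call $y$ *inward* at $x\in C$ if $x+\varepsilon y\in\operatorname{int}C$ for some $\varepsilon>0$. The inward vectors form the interior of the tangent cone. An inward vector remains inward at nearby points of $C$, and also after a multiple of $x$ is added to it. The vector $c$ is inward everywhere, while $0$ is inward only at interior points. The point $x$ solves CP($f$) if and only if $f(x)\cdot y\ge0$ for all inward $y$. An orbit of a smooth inward field can meet $\partial C$ only while entering $C$.

**Lemma 2.1.** *Let $f_1,f_2$ be continuous on $E\subset C$. There is a smooth field $Y$ on $R^n$ that is inward on $E$ and satisfies $f_1\cdot Y<0$ and $f_2\cdot Y<0$ on $E$ if and only if no point of $E$ solves* CP($(1-t)f_1+tf_2$) *for any $t\in[0,1]$.*

**Proof.** Necessity is clear. Conversely, at $x\in E$, separate the segment $[f_1(x),f_2(x)]$ strictly from the dual of the tangent cone. This gives a vector with the required properties at $x$, and hence near $x$. Add countably many such vectors, multiplied by nonnegative bump functions and rapidly decreasing positive weights. □

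If the solution set is bounded, $\deg f$ denotes the fixed point index [6] of $x\mapsto\Pi_C(x-f(x))$ on a large ball in $C$, where $\Pi_C$ is the projection onto $C$. For an inward field $Y$, let $\operatorname{ind}(Y,O)$ be the Brouwer degree of $-Y$ on $O\cap\operatorname{int}C$ at zero.

**Lemma 2.2.** *Let $O=\{x\in C:\|x\|<R\}$ contain all solutions of* CP($f$)*. If $Y$ is continuous and inward on $\overline O$, and $f\cdot Y<0$ where $\|x\|=R$, then $\deg f=\operatorname{ind}(Y,O)$.*

**Proof.** For small $\varepsilon>0$, the map $x+\varepsilon Y(x)$ sends $\overline O$ into $\operatorname{int}C$, and its fixed point index is $\operatorname{ind}(Y,O)$. Where $\|x\|=R$, both $\varepsilon Y(x)$ and $\Pi_C(x-f(x))-x$ have negative inner product with $f(x)$. So the linear homotopy between the two maps has no fixed point there. □

It follows that $\deg\Phi^*f=\deg f$. It also follows that $\deg f=1$ if the solution set is bounded and there is no $\nu$-exceptional family. Indeed, Lemma 2.1 then gives $\deg f=\deg(\nu\nabla\nu)$, and the field $c-x$ shows that the latter equals one.

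**Definition 2.3.** The map $f$ is *strongly nonintegrable* at $x$ if it is smooth near $x$ and $\omega\wedge d\omega\wedge d\omega\ne0$ at $x$. Equivalently, $f(x)\ne0$ and the skew form with matrix $Df(x)-Df(x)^{\mathrm T}$ has rank at least four on $f(x)^\perp$.

This property is invariant under diffeomorphisms and requires $n\ge5$. It holds whenever $f(x)\neq0$ and $Df-Df^{\mathrm T}$ has rank at least six. Where $f\neq 0$, it fails on a set of 1-jets of codimension $(n-3)(n-4)/2$. Hence, for $n\ge8$, Thom's transversality theorem shows that a generic smooth $f$ is strongly nonintegrable wherever $f\ne0$.

The next two lemmas show that such a form can be changed almost at will by small diffeomorphisms.

**Lemma 2.3.** *Let $\omega$ be strongly nonintegrable on an open set $O$. Let $a$ be smooth with compact support in $O$, and let $\ell$ be a linear function with $d\ell\wedge\omega\ne0$ on $\operatorname{supp}a$. Then there are diffeomorphisms $h_\varepsilon$, supported in a fixed compact subset of $O$, such that uniformly*
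$$h_\varepsilon(x)=x+O(\varepsilon),\qquad h_\varepsilon^*\omega=\omega+a\,d\ell+O(\varepsilon).$$

**Proof.** Near $\operatorname{supp}a$, the space $\ker\omega\cap\ker d\ell$ is a hyperplane in $\ker\omega$. By the rank condition, $d\omega$ does not vanish on it. A partition of unity therefore gives compactly supported fields $V_1,\dots,V_{2k}$, tangent to $\ker\omega\cap\ker d\ell$, with
$$\sum_{j=1}^k d\omega(V_{2j-1},V_{2j})=a .$$
Let $\varphi_i^t$ be the flow of $V_i$. Put $a_{2j-1}(\tau)=\cos j\tau$, $a_{2j}(\tau)=(2/j)\sin j\tau$, and
$$\Psi_\tau=\varphi_1^{\varepsilon a_1(\tau)}\circ\cdots\circ\varphi_{2k}^{\varepsilon a_{2k}(\tau)} .$$
Since $\omega(V_i)=0$, the Lie derivative satisfies $(L_{V_j}\omega)(V_i)=d\omega(V_j,V_i)$. Hence
$$\omega(\partial_\tau\Psi_\tau)=\varepsilon^2P+O(\varepsilon^3),\qquad P(x,\tau)=\sum_{j<i}a_j(\tau)a_i'(\tau)\,d\omega(V_j,V_i).$$
The mean of $P$ over a period is $a$. Thus $Q(x,\tau)=\int_0^\tau(a-P)\,d\tau'$ is periodic in $\tau$.

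Near the supports of the $V_i$, choose a smooth field $W$ with $\omega(W)=1$ and $d\ell(W)=0$. Put
$$H(x,\tau)=\Psi_\tau\big(x+\varepsilon^2Q(x,\tau)W(x)\big),\qquad h_\varepsilon(x)=H\big(x,\ell(x)/\varepsilon^2\big).$$
For small $\varepsilon$, each $H(\cdot,\tau)$ is a diffeomorphism that preserves $\ell$ and is $O(\varepsilon)$-close to the identity in $C^1$. So $h_\varepsilon$ preserves each level set of $\ell$ and restricts to a diffeomorphism of it. Hence $h_\varepsilon$ is a diffeomorphism. Finally,
$$h_\varepsilon^*\omega=H(\cdot,\tau)^*\omega+\varepsilon^{-2}\omega(\partial_\tau H)\,d\ell=\omega+(P+\partial_\tau Q)\,d\ell+O(\varepsilon),$$
and $P+\partial_\tau Q=a$. □

**Lemma 2.4.** *Let $\omega$ be strongly nonintegrable on an open set $O$. Let $\omega_t$, $0\le t\le1$, be a homotopy of nowhere zero continuous 1-forms on $O$, with $\omega_0=\omega$. Suppose that $\omega_t=\omega$ outside a set $A\subset O$ that is closed in $R^n$. Then, for every continuous $\varepsilon:R^n\to(0,\infty)$, there is a diffeomorphism $h$ of $R^n$, supported in $O$, such that*
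$$\|h(x)-x\|<\varepsilon(x),\qquad \|h^*\omega-\omega_1\|<\varepsilon\quad\text{on }O.$$

**Proof.** First let $A$ be compact, and let $m>0$ be the minimum of $\|\omega_t\|$ on a compact neighborhood of $A$ in $O$. Cover $A$ by finitely many balls in this neighborhood, and divide $[0,1]$ into finitely many intervals, so that $\omega_t(x)$ varies by less than $m/10$ on each product of a ball and an interval.

For each such product, take an orthonormal basis $d\ell_1,\dots,d\ell_n$ whose members all make the angle $\arccos(n^{-1/2})$ with one value of $\omega_t(x)$ there. Split the increment of $\omega_t$ over each interval by a partition of unity, and expand the pieces in these bases. This writes $\omega_1-\omega_0$ as an ordered finite sum of terms $a\,d\ell$. On the support of each term, the preceding partial sum, including $\omega_0$, is within $m/5$ of the chosen value. It is therefore not parallel to $d\ell$.

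Approximate the coefficients by smooth ones, and apply Lemma 2.3 to the terms in order, with sufficiently small errors. This is possible because every pull-back of $\omega$ is again strongly nonintegrable. The composition of the resulting maps is $h$.

In general, let $\kappa(x)\in[0,1]$ be continuous, equal to $1$ when $\|x\|$ is within $1/5$ of an even integer, and equal to $0$ when $\|x\|$ is within $1/5$ of an odd integer. The homotopy $\omega_{t\kappa}$ is supported in disjoint compact shells. Applying the compact case in each shell gives a pull-back $\omega'$ as close to $\omega_\kappa$ as desired. The homotopy $\omega'+\omega_{\kappa+t(1-\kappa)}-\omega_\kappa$ is then nowhere zero, and it is again supported in disjoint compact shells. Apply the compact case once more. □

We can now prove the converse of the exceptional family theorem.

**Theorem 2.1.** *Let $f:C\to R^n$ be continuous, and let the solution set of* CP($f$) *be bounded. Suppose that $f$ is strongly nonintegrable at all points of $\operatorname{int}C$ outside a bounded set. Then the following are equivalent.*

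(a) $\deg f=1$.

(b) *For some change of variables $\Phi$ and some gauge $\nu$, the map $\Phi^*f$ has no $\nu$-exceptional family.*

(c) *For every $\varepsilon>0$ there is a change of variables $\Phi$, with $\|\Phi(x)-x\|<\varepsilon$ for all $x$, such that $\Phi^*f$ has no $\nu$-exceptional family for any gauge $\nu$.*

**Proof.** We have already seen that (b) implies (a), and (c) clearly implies (b). Assume (a).

Choose $R\ge1$ so that, for $\|x\|\ge R$, there are no solutions and the nonintegrability hypothesis holds. By Lemma 2.1 and patching with $c$, there is a continuous inward field $Y$ on $C$ with $\|Y\|\le1$ and $f\cdot Y<0$ for $\|x\|\ge R$. Write $u=x/\|x\|$, and let $Y_{\tan}$ be the component of $Y$ orthogonal to $u$. We aim for the inequality
$$Y\cdot u<-\|x\|\,\|Y_{\tan}\|.\tag{1}$$

*Step 1: the boundary.* Skip this step if $C=R^n$. We first claim the following. Given a compact $B\subset\partial C\setminus\{0\}$ and $\delta,\Lambda>0$, there is a smooth function $\psi$, homogeneous of degree zero, with $|\psi|\le\delta$ everywhere and $Y\cdot\nabla\psi\le-\Lambda$ on $B$.

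To see this, let $q(x)=\min\{t:x+tc\in C\}$. This convex function vanishes on $\partial C$ and is negative on $\operatorname{int}C$. For $x\in B$, the vector $y=Y_{\tan}(x)/\|x\|$ is inward at $u$. By compactness, $q(u+sy)\le-2s\eta$ for fixed $s,\eta>0$. A sufficiently close mollification $\tilde q$ of $q$ is convex, so $y\cdot\nabla\tilde q(u)\le-\eta$. Take $\psi(x)=(\delta/2)\arctan(L\tilde q(u))$, with $L$ large and then with $\tilde q$ so close to $q$ that $|L\tilde q(u)|\le1$ for $x\in B$. This proves the claim.

Let $\chi_j$ be a locally finite smooth partition of unity on $[R+1,\infty)$, with compact supports in $(R,\infty)$. Apply the claim with $B=\{x\in\partial C:\|x\|\in\operatorname{supp}\chi_j\}$ to obtain $\psi_j$, and put
$$\rho(x)=\|x\|+\sum_j\chi_j(\|x\|)\psi_j(x),\qquad \Psi(x)=\rho(x)\,u .$$
Choose the $\delta_j$ so small that $\sum\chi_j\delta_j<\min\{1,\varepsilon/2\}$ and $\sum|\chi_j'|\delta_j<1/2$. Then $\Psi$ is a change of variables. On $\partial C\cap\{\|x\|\ge R+1\}$, the field $\Psi_*Y$ has tangential part of norm at most $2$. Its radial part is $Y\cdot\nabla\rho\le\frac32-\sum\chi_j\Lambda_j$.

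Take the $\Lambda_j$ large, and replace $f,Y,R$ by $(\Psi^{-1})^*f,\ \Psi_*Y,\ R+2$. Then (1) holds on $\partial C\cap\Omega$, where $\Omega=\{x\in C:\|x\|\ge R\}$.

*Step 2: a homotopy.* Choose a continuous $\lambda\ge0$, vanishing on $\partial C$ and near the origin, such that $Y_1=Y-\lambda u$ satisfies (1) on all of $\Omega$. This field is inward. On the ball of radius $R$, Lemma 2.2 gives $Y$ the index $\deg f=1$. Applied to the identity map, it gives $Y_1$ the index $1$.

The two fields agree on $\partial C$. By Hopf's degree theorem [8], their restrictions to the cap $RS$ are homotopic, relative to its boundary, through nowhere zero fields. Since $\Omega\cong S\times[R,\infty)$, homotopy extension gives nowhere zero fields $Y_t$ on $\Omega$ that join $Y_0=Y$ to $Y_1$ and equal $Y$ on $\partial C$.

We have $f\cdot Y_t<0$ for all $t$ on a neighborhood of $\partial C\cap\Omega$. Let $\chi:\Omega\to[0,1]$ be continuous, equal to $0$ near $\partial C$ and to $1$ outside that neighborhood. Deform $f$ linearly to $(1-\chi)f-\chi Y_0$, and then follow $(1-\chi)f-\chi Y_t$. These maps never vanish, because each has negative inner product with the corresponding $Y_t$. Cut off the homotopy parameter so that nothing moves for $\|x\|\le R+\frac12$ and the deformation is complete for $\|x\|\ge R+1$.

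*Step 3: realization.* Apply Lemma 2.4 with $O=\{x\in\operatorname{int}C:\|x\|>R\}$. We obtain a change of variables $h$, within $\varepsilon/2$ of the identity, such that $h^*f\cdot Y_1<0$ for $\|x\|\ge R+1$.

For any gauge $\nu$, the vector $\nabla\nu$ is bounded and $\nabla\nu\cdot u$ is bounded below by a positive constant. So (1) gives $\nabla\nu\cdot Y_1<0$ for large $\|x\|$. By Lemma 2.1, $h^*f$ has no $\nu$-exceptional family. Thus $\Phi=\Psi^{-1}\circ h$ satisfies (c). □

**Remark 2.1.** The theorem fails for gradients. Let $f=\nabla\varphi$ have a bounded solution set, with $\varphi$ unbounded below on $C$. Then $\Phi^*f=\nabla(\varphi\circ\Phi)$, and for large $r$ the minimizers of $\varphi\circ\Phi$ on $C\cap\{\nu\le r\}$ form a $\nu$-exceptional family. This holds for all $\Phi$ and $\nu$. Such an $f$ can have degree one; see Example 3.2.

## 3. Exceptional regularity and $d$-regularity

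Let $G:C\to R^n$ be continuous and positively homogeneous of degree $\alpha>0$. It is an $R_0$ map if CP($G$) has only the zero solution.

**Definition 3.1.** The map $G$ is *$\nu$-regular* if, for every $t\ge0$, CP($G+t\nabla\nu$) has no nonzero solution.

Exceptional regularity [22, Definition 3.1] is the case $\nu=\|x\|$, and $d$-regularity is the case $\nu=d\cdot x$. A $\nu$-regular map is $R_0$ and has degree one.

A *homogeneous change of variables* is a diffeomorphism $\Phi$ of $R^n\setminus\{0\}$ that is positively homogeneous of degree one and maps $C\setminus\{0\}$ onto itself. Since $\Phi^*\nabla\nu=\nabla(\nu\circ\Phi)$, the map $G$ is $\nu$-regular if and only if $\Phi^*G$ is $(\nu\circ\Phi)$-regular.

**Theorem 3.1.** *Let $\nu_1,\nu_2$ be gauges, and let $\Phi(x)=\nu_2(x)x/\nu_1(x)$. Then $G$ is $\nu_1$-regular if and only if $\Phi^*G$ is $\nu_2$-regular. In particular, if $C$ is pointed and $d\in\operatorname{int}C^*$, then $G$ is exceptionally regular if and only if*
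$$\widetilde G(x)=G(x)+\big(x\cdot G(x)\big)\Big(\frac{d}{d\cdot x}-\frac{x}{\|x\|^2}\Big)$$
*is $d$-regular. The correspondence $G\mapsto\widetilde G$ is a bijection.*

**Proof.** The map $\Phi$ is a homogeneous change of variables, and $\nu_1\circ\Phi=\nu_2$. For $\nu_1=\|x\|$ and $\nu_2=d\cdot x$, differentiation gives $\Phi^*G=(\nu_2/\nu_1)^{\alpha+1}\widetilde G$. A positive scalar factor does not affect regularity. Finally, $x\cdot\widetilde G=x\cdot G$, so $G$ can be recovered from $\widetilde G$. □

**Example 3.1.** In fixed coordinates, neither condition implies the other, even for matrices on $R^n_+$. Let
$$M_1=\begin{pmatrix}-1&3&-1\\-1&-1&3\\3&-1&-1\end{pmatrix},\qquad M_2=\begin{pmatrix}-4&5\\-1&1\end{pmatrix}.$$
Each column of $M_1$ has a negative off-diagonal entry. Its $2\times2$ principal submatrices have no real eigenvalue, and its only real eigenvalue is $1$. So $M_1$ is exceptionally regular. However, if $d>0$ and $d_i$ is its smallest entry, then $d_ie_i$ solves CP($M_1+d$).

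The matrix $M_2$ is $d$-regular for $d=(5,1)$, as the three nonempty supports show. But it has a positive eigenvector with a negative eigenvalue.

We now determine which maps are $\nu$-regular for some $\nu$. For $u\in S$, put
$$g(u)=u\cdot G(u),\qquad T(u)=G(u)-g(u)u,\qquad N=\{g<0\},\qquad Z=\{g\le0\}.$$
Write $\nu(x)=\|x\|e^{w(x/\|x\|)}$, and let $\nabla w$ denote the gradient on the sphere. At $u$, complementarity for $G+t\nabla\nu$ forces $te^{w}=-g$. Hence $G$ is $\nu$-regular if and only if
$$T(u)+|g(u)|\,\nabla w(u)\notin C^*\qquad\text{for all }u\in Z.\tag{2}$$

Suppose that $G$ is $R_0$. Then $T\notin C^*$ on $\{|g|\le\delta\}$ for some $\delta>0$. By Lemma 2.1, patching and a small perturbation, there is a smooth tangent field $X$ on the sphere with finitely many zeros, all nondegenerate, such that
$$X\text{ is inward on }S,\qquad X\cdot T<0\ \text{ on }\{|g|\le\delta\}.\tag{3}$$
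For a component $N_j$ of $N$, the set $U_j=N_j\cap\operatorname{int}C$ is open in the sphere. It is connected, because $C$ is convex.

**Definition 3.2.** The *index* $i(N_j)$ is the total Poincaré–Hopf index of $-X$ in $U_j$. Here $X$ is any continuous inward tangent field on $N_j$ with $X\cdot T<0$ outside a compact subset of $N_j$.

These fields form a convex set, so the index does not depend on the choice. Only finitely many components meet $\{g\le-\delta\}$, and all other components have index zero.

**Lemma 3.1.** *If $G$ is $R_0$, then $\deg G=1-\sum_j i(N_j)$.*

**Proof.** Take $X$ as in (3), scaled so that $X\cdot T<g^2$ on $S$. For $1\le r\le2$, put
$$Y(ru)=X(u)-\big((2-r)g(u)+r-1\big)u ,$$
and for $r<1$ put $Y(ru)=rY(u)+(1-r)c$. Then $G\cdot Y<0$ for $r=1$, and $x\cdot Y<0$ for $r=2$. By Lemma 2.2, the total index of $-Y$ in the shell $1<r<2$ is $1-\deg G$.

The shell contains exactly one zero of $Y$ above each zero of $X$ in $N$, and no others. At such a zero, the radial derivative of the radial component of $-Y$ is $1-g>0$. So its index equals that of $-X$. □

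**Lemma 3.2.** *Let $X$ be a smooth field on the sphere, $Z$ a compact subset, and $b$ a continuous function on $Z$. Suppose that $\int b\,d\mu<0$ for every $X$-invariant probability measure $\mu$ supported in $Z$. Then $b+X\cdot\nabla w<0$ on $Z$ for some smooth $w$.*

**Proof.** Otherwise, separate the affine space $\{b+X\cdot\nabla w\}$ from the open cone of negative continuous functions on $Z$. This gives a probability measure $\mu$ on $Z$ with $\int b\,d\mu\ge0$ and $\int X\cdot\nabla w\,d\mu=0$ for all smooth $w$. The second property says that $\mu$ is invariant, a contradiction. □

**Lemma 3.3.** *Let $n\ge4$, and let $X$ be a smooth field on the sphere with no zero in a connected open set $U$. Let $\beta$ be a continuous 1-form on $U$ that is $C^1$ near some point at which $d\beta\ne0$. Given a compact $A\subset U$ and $\Lambda,\varepsilon>0$, there is a diffeomorphism $h$, with compact support in $U$, such that*
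$$\int(h^*\beta-\beta)(X)\,d\mu\le\varepsilon-\Lambda\,\mu(A)$$
*for every $X$-invariant probability measure $\mu$.*

**Proof.** *Flow boxes.* Let $p\in A$. Choose $q\ne p$ near which $\beta$ is $C^1$, and vectors $v_1,v_2$ at $q$ such that $d\beta(v_1,v_2)<0$ and $v_1,v_2,X(q)$ are independent. Since $\dim U\ge3$, general position gives an embedded arc from $q$ to $p$ that starts in direction $v_1$ and is nowhere tangent to $X$.

Thicken the arc to a hypersurface transverse to $X$ and tangent to $v_2$ at $q$, and let it flow for a short time. This gives coordinates $(y,s)\in R^{n-2}\times(-\tau,\tau)$ on an open set containing $p$. In these coordinates $X=\partial_s$, and $d\beta(\partial_{y_1},\partial_{y_2})<0$ near the segment $y=0$.

Finitely many sets $B_j\times(-\tau_j,\tau_j)$, $j=1,\dots,k$, cover $A$, where $B_j$ is a closed ball in the $j$th chart. Choose levels $s_j$ successively so that the point $q_j=(0,s_j)$ lies on none of the earlier hypersurfaces $\{s=s_i\}$, $i<j$. This is possible because an orbit meets a transversal at most countably often.

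*A loop of diffeomorphisms.* Fix $j$, and let $\beta'$ be a continuous form on $U$ that equals $\beta$ near $q_j$. Work in the hypersurface $\{s=s_j\}$. Let $\xi_t$ be the flow of $\chi\,\partial_{y_1}$, where $\chi\ge0$ is a bump function supported very near $0$. Let $\eta_t$ be the flow of a compactly supported field equal to $\partial_{y_2}$ near $0$. For a small $\sigma>0$, run successively through
$$\xi_t,\qquad \eta_{t\sigma}\xi_1,\qquad \eta_\sigma\xi_{1-t},\qquad \eta_{(1-t)\sigma}\qquad(0\le t\le1).$$
A point with $\chi=0$ goes out and back along one path, so the integral of $\beta'$ along its track is zero. A point with $\chi>0$ goes counterclockwise around a small rectangle parallel to the $(y_1,y_2)$-plane. By Stokes' theorem, the integral along its track is negative.

Precede this loop by a compactly supported isotopy that carries $B_j$ into $\{\chi>0\}$, and reverse that isotopy afterwards. These two contributions cancel. Repeating the result many times and reparametrizing gives a smooth, compactly supported loop $\varphi_t$ that equals the identity near $t=0,1$. Its action
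$$a(y)=\oint_{t\mapsto\varphi_t(y)}\beta'$$
satisfies $a\le0$ everywhere and $a\le-2\tau_j\Lambda$ on $B_j$.

*Insertion.* Put $h_j(y,s)=(\varphi_{(s-s_j)/\theta}(y),s)$ for $s_j\le s\le s_j+\theta$, and let $h_j$ be the identity elsewhere. As $\theta\to0$, the integral of $h_j^*\beta'-\beta'$ along $\{y\}\times(-\tau_j,\tau_j)$ tends to $a(y)$ uniformly in $y$. In the chart, an invariant probability measure has the form $\mu'\otimes ds$, where $\mu'$ has mass at most $1/(2\tau_j)$. So, for small $\theta$ and all such $\mu$,
$$\int(h_j^*\beta'-\beta')(X)\,d\mu\le\frac\varepsilon k-\Lambda\,\mu\big(B_j\times(-\tau_j,\tau_j)\big).$$
For small $\theta$, the support of $h_j$ also misses $q_{j+1},\dots,q_k$. We may therefore carry out the construction for $j=1,\dots,k$ with $\beta'=h_{j-1}^*\cdots h_1^*\beta$. Add the inequalities and take $h=h_1\circ\cdots\circ h_k$. □

Call $G$ *nonintegrable* at $x$ if it is $C^1$ near $x$ and $\omega\wedge d\omega\ne0$ at $x$, where now $\omega=\sum G_i\,dx_i$. The following is the main result of this section.

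**Theorem 3.2.** *Let $n\ge3$, and if $n=3$ let $G$ be locally Lipschitz on $C\setminus\{0\}$. Suppose that each component of $N$ contains a point of $\operatorname{int}C$ at which $G$ is nonintegrable. Then the following are equivalent.*

(a) *$\Phi^*G$ is exceptionally regular for some homogeneous change of variables $\Phi$.*

(b) *$G$ is $\nu$-regular for some gauge $\nu$.*

(c) *$G$ is $R_0$, and every component of $N$ has index zero.*

*If $C$ is pointed and $d\in\operatorname{int}C^*$, then "exceptionally regular" in* (a) *may be replaced by "$d$-regular".*

**Proof.** The equivalence of (a) and (b), and the last assertion, follow from Theorem 3.1 and the observation before it.

Assume (b). By (2) and Lemma 2.1, there is an inward tangent field $X$ with $X\cdot(T+|g|\nabla w)<0$ on $Z$. It has no zero in $Z$, and $X\cdot T<0$ where $|g|$ is small. This proves (c).

Assume (c), and take $X$ as in (3). In each $U_j$, enclose the zeros of $X$ in an embedded ball. Their total index is zero, so Hopf's theorem allows us to remove them by changing $X$ inside the ball. After decreasing $\delta$, we still have (3), and $X$ has no zero in $Z$.

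On $N$, consider the 1-form $\beta=T/|g|$. On the cone over $N$ we have $\omega=(x\cdot G)(d\log\|x\|-\beta)$, where $\beta$ is pulled back by radial projection. Hence $d\beta\ne0$ at the nonintegrable points.

Put $b=\beta(X)$ on $N$ and $b=-\infty$ on $Z\setminus N$. By (3), each function $b_L=\max\{b,-L\}$ is continuous on $Z$, and $b\le-\eta<0$ on $\{-\delta\le g\le0\}$ for some $\eta$. We shall change $X$ on a compact subset of $\bigcup U_j$ so that, for some $L$,
$$\int b_L\,d\mu<0\quad\text{for all invariant probability measures $\mu$ supported in }Z.\tag{4}$$
Lemma 3.2 then gives $w$ with $X\cdot(T+|g|\nabla w)<0$ on $N$. The same inequality holds on $Z\setminus N$ by (3). Since $X$ is inward, (2) follows, and this proves (b).

*The case $n\ge4$.* Let $A$ be the set of points of $\{g\le-\delta\}$ whose whole orbit lies in $Z$. Such orbits avoid $\partial C$, so $A$ is a compact subset of finitely many of the $U_j$. There is $\Lambda>0$ such that, for all $L\ge\eta$ and all $\mu$ as in (4),
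$$\int b_L\,d\mu\le-\eta+\Lambda\,\mu(A).$$
Apply Lemma 3.3 in each of these $U_j$, with total error $\eta/2$. Let $h$ be the resulting diffeomorphism, and replace $X$ by $h_*X$. The new invariant measures in $Z$ are the measures $h_*\mu$. For large $L$, the truncation is inactive on the support of $h$, so
$$\int b_L^{\rm new}\,d(h_*\mu)=\int b_L\,d\mu+\int(h^*\beta-\beta)(X)\,d\mu\le-\eta/2 .$$
This is (4).

*The case $n=3$.* By Peixoto's density theorem [15], a small perturbation gives $X$ only finitely many closed orbits, all hyperbolic. By the Poincaré–Bendixson theorem, the invariant measures in $Z$ are carried by closed orbits. So it suffices to make $\oint b\,dt$ negative on each closed orbit in $Z$.

If such an orbit meets $\{g=0\}$ at time $t_0$, then $|g|=O(|t-t_0|)$ along it, and $\oint b\,dt=-\infty$. This remains true after the changes made below.

Each of the other orbits lies in some $U_j$. Use a compactly supported diffeomorphism of $U_j$ to move one point of each such orbit into the region where $d\beta\ne0$. By Stokes' theorem, a small sideways push near that point makes $\oint\beta\ne0$.

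If this integral is positive, we reverse the orbit. Near it there are coordinates $(\theta,y)$ on an annulus in which the orbit is $y=0$, $\dot\theta>0$, and $\dot y/y$ has a constant nonzero sign. Multiply the $\theta$-component of $X$ by a function of $y$ that equals $-1$ at $0$ and $1$ near the boundary of the annulus. Since $|y|$ remains strictly monotone off the orbit, no zero and no new closed orbit appears. Now (4) holds for large $L$. □

**Corollary 3.1.** *Let $G(x)=Mx$.*

(i) *If $M$ is symmetric, then it is $\nu$-regular for some gauge if and only if it is strictly copositive on $C$.*

(ii) *If $M$ is nonsymmetric and has rank at least three, then it is $\nu$-regular for some gauge if and only if it is $R_0$ and all components of $N$ have index zero. If $N$ is connected, this means that $M$ is $R_0$ and has degree one.*

(iii) *If $C=R^n$ and $M$ is nonsymmetric, then it is $\nu$-regular for some gauge if and only if $\det M>0$.*

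**Proof.** (i) Sufficiency is clear. Conversely, let $x$ minimize $x\cdot Mx/\nu(x)^2$ on $C\setminus\{0\}$. If the minimum is nonpositive, then $x$ solves CP($M+t\nabla\nu$) for some $t\ge0$.

(ii) Here $d\omega$ is a constant nonzero 2-form. The vectors $v$ with $v\wedge d\omega=0$ form a space of dimension at most two. So $\omega\wedge d\omega$ vanishes only on a proper subspace. Apply Theorem 3.2 and Lemma 3.1.

(iii) Here $R_0$ means that $M$ is nonsingular, and the degree is the sign of $\det M$. This proves necessity. Now let $\det M>0$. The set $N$ is empty, connected, or a pair of antipodal components with equal indices. All indices are therefore zero by Lemma 3.1, and (ii) applies if $n\ge3$.

For $n=2$, a congruence $P^{\mathrm T}MP$ suffices. If the symmetric part has a positive eigenvalue, we can make the trace positive. Otherwise we can make the symmetric part equal to $-I$, or arbitrarily small relative to the skew part, and the eigenvalues are then nonreal. In each case no nonpositive real eigenvalue remains. □

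**Example 3.2.** On $R^4_+$, let
$$M_\varepsilon=\begin{pmatrix}-1&2\\2&-1\end{pmatrix}\oplus\begin{pmatrix}-1&2+\varepsilon\\2-\varepsilon&-1\end{pmatrix},\qquad|\varepsilon|<1 .$$
The vector $e_1$ shows that $M_\varepsilon$ is neither exceptionally regular nor $d$-regular for any $d>0$. All principal minors are nonzero, so $M_\varepsilon$ is $R_0$. For $q=-(1,1,1,1)$, the problem CP($M_\varepsilon+q$) has one solution, which is positive. Since $\det M_\varepsilon>0$, the degree is one.

The set $N$ is connected. Indeed, from any point of $N$ we can first shrink one block to zero and then the smaller remaining coordinate, reaching some $e_i$ within $N$. The arcs from $e_1,e_2$ to $e_3,e_4$ also lie in $N$. By Corollary 3.1, $M_\varepsilon$ becomes exceptionally regular in suitable coordinates if and only if $\varepsilon\ne0$.

**Example 3.3.** Degree one is not sufficient in Theorem 3.2. Let $B_k$ be the $k\times k$ matrix with diagonal entries $-1$ and all other entries $2$, and let $e$ be the vector of ones. On $R^6_+$, with coordinates $x_0,\dots,x_5$, put
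$$M=\begin{pmatrix}-1&2e^{\mathrm T}\\2e&B_2\oplus B_3\end{pmatrix}.$$
The solutions of CP($B_k+e$) are $0$ and the unit vectors, so $\deg B_k=1-k$. The only solution of CP($M+e$) with $x_0>0$ is $e_0$, and it has index $-1$. In the same way one checks that $M$ is $R_0$. Thus $\deg M=(-1)(-2)-1=1$.

The set $N$ misses the hyperplane $x_0=x_1+\dots+x_5$. On the side containing $e_0$ we have $(Mx)_i>0$ for $i\ge1$, and hence $(Mx)_0<0$ wherever $g=0$. So, for $c\in\operatorname{int}C$ near $e_0$, the tangential part of $c$ is admissible in Definition 3.2 on the component of $e_0$. That component therefore has index one. All of this persists under a small skew-symmetric perturbation of $M$.

Our last result concerns dynamics. In evolutionary game theory, a field $Y$ with $f\cdot Y<0$ away from equilibria is called a myopic adjustment dynamics, $-f$ being the payoff. Index $+1$ is a classical necessary condition for asymptotic stability under such dynamics [2]. Hofbauer [9] proposed that it should also be sufficient in generic games; see also [4]. We prove sufficiency for a single descent inequality. We do not treat the version in which each of several players must improve separately.

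**Corollary 3.2.** *Let $C=R^n_+$, and let $x^*$ be a strictly complementary solution of* CP($f$) *with support $I$. Suppose that $f$ is $C^1$ near $x^*$, and that $J=Df(x^*)_{II}$ is nonsymmetric with $\det J>0$. Then there is a smooth field $Y$ that vanishes at all solutions, is inward with $f\cdot Y<0$ at all other points of $C$, and has $x^*$ as an asymptotically stable rest point in $C$.*

**Proof.** By Corollary 3.1(iii), $J$ is $\nu$-regular on $R^I$ for some gauge $\nu$. Put $z=x_I-x_I^*$ and
$$V(x)=\tfrac12\nu(z)^2+\sum_{i\notin I}x_i .$$
Let $x\ne x^*$ be a point of $C$ near $x^*$, let $t\in[0,1]$, and put $F=(1-t)f+t\nabla V$. If $x_i>0$ for some $i\notin I$, then $F_i(x)>0$. Otherwise
$$F_I(x)=(1-t)Jz+t\,\nu(z)\nabla\nu(z)+o(\|z\|),$$
which is nonzero by regularity and compactness. In both cases $x$ does not solve CP($F$).

Carry out the construction of Lemma 2.1 on the set of nonsolutions, using bump functions that vanish at all solutions. Near $x^*$, use only vectors that are descent directions for both $f$ and $\nabla V$. Then $V$ is a strict Lyapunov function for $Y$ near $x^*$. □

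Two questions remain open. Can the rank four in Theorem 2.1 be lowered to two when $n\ge4$? Does that theorem hold for variational inequalities over general unbounded convex sets, with the gauge replaced by a suitable coercive function?
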